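\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.7cm]{geometry}

\newcommand{\1}{\mathbf 1}
\newcommand{\mub}{\boldsymbol\mu}
\newcommand{\hb}{\mathbf h}
\newcommand{\kb}{\mathbf k}
\newcommand{\wb}{\mathbf w}
\newcommand{\vb}{\mathbf v}
\newcommand{\qb}{\mathbf q}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\tmix}{t_{\mathrm{mix}}}
\newcommand{\dist}[1]{\langle #1\rangle}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\diag}{Diag}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\title{Assigning Stationary Distributions to Sparse Stochastic Matrices\\ while Controlling the Mixing Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The target stationary distribution problem (TSDP) asks for a small perturbation $\Delta$ of a stochastic matrix $G$ that moves its stationary distribution from $\mub$ to a prescribed $\hat\mub$. We determine how much mixing speed this costs when no new link may be created. Let $\tau$ be the mixing time of $G$, and let the ratios $\hat\mu_x/\mu_x$ vary by a factor $1+\delta\le2$. We prove that there is always a solution with $|\Delta|\le3\delta|I-G|$ whose mixing time is $O(\tau(1+\sqrt{\delta\tau}))$. The constant is absolute, and $G$ need not be reversible. The bound is optimal among perturbations of this size, both for the mixing time and for the subdominant eigenvalue. For fixed small $\delta$, the best possible guarantee is therefore $\tau^{3/2}$, whereas the closed-form solution of Gillis and Van Dooren can need order $\tau^2$ steps. We also show that a polynomial loss can be unavoidable when perturbations of any size are allowed.
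\end{abstract}

\section{Introduction}\label{sec:intro}

Let $G\in\mathbb R^{n\times n}$ be an irreducible and aperiodic stochastic matrix with stationary distribution $\mub$, and let $\hat\mub\ne\mub$ be a positive probability vector. We call $\Delta$ \emph{feasible} if $\hat G=G+\Delta$ is stochastic and $\hat\mub^\top\hat G=\hat\mub^\top$. Finding a feasible $\Delta$ of small norm is the target stationary distribution problem (TSDP) of~\cite{BHV}. In a physical network, new links usually cannot be added, and Gillis and Van Dooren~\cite{GV} therefore studied the TSDP under a support constraint. They showed that $\supp(G+I)$ is always a feasible support, by means of the closed form
\begin{equation}\label{eq:closed}
\hat G=I+c\,\diag(\mub./\hat\mub)(G-I),\qquad 0<c\le c^*:=\min_x\hat\mu_x/\mu_x .
\end{equation}
For $c=c^*$, this solution satisfies $|\Delta|\le\delta|I-G|$, where
\[
\delta:=\frac{\max_x\hat\mu_x/\mu_x}{\min_x\hat\mu_x/\mu_x}-1 .
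\]

The new distribution is only useful if the chain approaches it in a reasonable time. It is observed in~\cite[Section~2.3]{GV} that~\eqref{eq:closed} can increase the subdominant eigenvalue. The authors propose, as a direction for research, to assign the target while controlling this eigenvalue, alone or together with the norm of $\Delta$. This leads to the question of the present paper:
\begin{quote}
If $G$ mixes in $\tau$ steps, how fast can a perturbed chain on the same links be made to mix to the target?
\end{quote}

Three cases are easy or known. If new links are allowed, one can jump to a sample of $\hat\mub$ with probability $1/\tau$ at each step. If $\delta\tau$ is small, classical perturbation bounds such as~\cite{Mit} show that nothing is lost. If $G$ is reversible and $\delta$ is bounded, then~\eqref{eq:closed} with $c=c^*/2$ mixes in $O(\tau)$ steps, by a theorem of Peres and Sousi~\cite[Corollary~9.5]{PS}.

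Networks with one-way links behave differently. The Metropolis--Hastings rule can disconnect them~\cite{GV}. Boczkowski, Peres and Sousi~\cite{BPS} found a walk on two cycles of length $n$ whose mixing time goes from $n^{3/2}$ to $n^2$ when holding probabilities are changed, as they are in~\eqref{eq:closed}. Their example rests on the Diophantine properties of the ratio of two cycle durations. Related effects in specific chains are studied in~\cite{APW,FG}, and other forms of sensitivity of mixing times in~\cite{DP,HP}.

The best general guarantee that we know of comes from the work of Lau, Tung and Wang~\cite{LTW}, which extends the fastest mixing problem of~\cite{BDX} to directed graphs. They bound the fastest mixing time from both sides by the vertex expansion. For bounded $\delta$, this gives a chain on the same links that mixes in $\tau^2$ steps, up to logarithmic factors that depend on the graph and on $\min_x\mu_x$. Numerical methods that improve connectivity for a prescribed stationary distribution are given in~\cite{DGM,FZH}.

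\paragraph{Contribution and outline of the paper}
In section~\ref{sec:family}, we enlarge the family~\eqref{eq:closed} by adding a circulation to the stationary flow of $G$. In section~\ref{sec:upper}, we prove our main result (Theorem~\ref{th:main}): for every $G$ and every target with bounded $\delta$, some member of the enlarged family satisfies
\[
|\Delta|\le3\delta|I-G|\qquad\text{and}\qquad \tmix(G+\Delta)=O\big(\tau(1+\sqrt{\delta\tau})\big).
\]
There is no logarithmic factor, and no dependence on $n$ or on $\min_x\mu_x$. In section~\ref{sec:lower}, we construct sparse matrices which show the following.
\begin{itemize}
\item The closed form~\eqref{eq:closed} with $c=c^*$ can have a spectral gap $O(1/(\delta\tau^2))$.
\item No perturbation of entrywise relative size $O(\delta)$ can guarantee a better order than $\tau\sqrt{\delta\tau}$. For fixed small $\delta$, the exponent $3/2$ remains optimal among all perturbations on $\supp(G+I)$ with $\|\Delta\|_1\le\|G\|_1$.
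\item Without any bound on $\Delta$, order $\tau^{27/26}$ steps can still be necessary. Hence the fastest mixing time of a directed graph is not stable under a small change of the stationary distribution.
\end{itemize}

Several of our tools are borrowed. Adding a circulation to a stationary flow is used in non-reversible Metropolis--Hastings algorithms~\cite{Bie}. The link between cycle durations and Diophantine approximation comes from~\cite{APW,BPS}, and we count fractions as in Khinchin's theorem. Choosing between two paths with a fair coin is the idea of the Mineka coupling~\cite{Lin}. The minimax argument of Appendix~\ref{app:tame} follows the pattern of the Nikishin--Maurey factorization theorems. The main new step is Lemma~\ref{lem:choice}, which finds in an arbitrary chain a circulation that moves the ratios of cycle durations far enough.

\paragraph{Notation}
We write $\circ$ and $./$ for the entrywise product and quotient. Absolute values and inequalities between matrices are entrywise, and $\|\Delta\|_1=\sum_{x,y}|\Delta_{x,y}|$. For a stochastic matrix $P$, let $\theta(P)$ be the largest total variation distance between two of its rows, and set
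\[
\tmix(P)=\min\{s\ge1 \mid \theta(P^s)\le1/2\},\qquad \gamma(P)=1-|\lambda_2(P)|,
\]
where $\lambda_2$ is a subdominant eigenvalue. This mixing time is within a factor $2$ of the usual one. The coefficient $\theta$ is submultiplicative and $|\lambda_2(P)|\le\theta(P)$, so that $\gamma(P)\ge1/(2\tmix(P))$; see~\cite{LP,Sen}. The distance from a real number $x$ to the nearest integer is $\dist{x}$. The \emph{upper $p$-quantile} of a random variable $W$ with finitely many values is the largest $x$ with $\PP(W\ge x)\ge p$. It satisfies $\PP(W>x)<p$.

\section{Closed-form solutions corrected by a circulation}\label{sec:family}

Let $F=\diag(\mub)G$ be the stationary flow of $G$. A \emph{circulation} is a real matrix $J$ with $J\1=J^\top\1$. Let $\hb$ be the multiple of $\hat\mub./\mub$ whose smallest entry is $1+\delta$, so that $1+\delta\le h_x\le(1+\delta)^2$.

Take a circulation $J$ with $|J|\le F$, and put $\wb=(J\1)./\mub$, so that $|w_x|\le1$. For $0\le t\le\min(\delta,1)/4$, define
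\begin{equation}\label{eq:family}
\begin{gathered}
G_t=\diag\big(\mub\circ(\1+t\wb)\big)^{-1}(F+tJ),\qquad \kb_t=\hb./(\1+t\wb),\\
\hat G_t=I+\diag(\kb_t)^{-1}(G_t-I).
\end{gathered}
\end{equation}
The chain $\hat G_t$ makes the same moves as the chain $G_t$, but each move from a node $x$ takes a geometric number of steps with mean $(\kb_t)_x$. For $t=0$, we recover~\eqref{eq:closed} with $c=c^*/(1+\delta)$.

\begin{lemma}\label{lem:family}
We have $\kb_t\ge(1+\delta/2)\1$. The perturbation $\Delta=\hat G_t-G$ is feasible, its off-diagonal entries are nonpositive, and $|\Delta|\le3\delta|I-G|$.
\end{lemma}
\begin{proof}
The first claim follows from $(1+\delta/2)(1+\min(\delta,1)/4)\le1+\delta$. The matrix $G_t$ is stochastic, and hence so is $\hat G_t$. Since $F+tJ$ is a circulation,
\[
(\mub\circ\hb)^\top(\hat G_t-I)=\big(\mub\circ(\1+t\wb)\big)^\top(G_t-I)=0 .
\]
For $x\ne y$, the entry $(\hat G_t)_{x,y}=(F+tJ)_{x,y}/(h_x\mu_x)$ lies between $(1-t)(1+\delta)^{-2}G_{x,y}\ge(1-3\delta)G_{x,y}$ and $G_{x,y}$. The bound on the diagonal follows from $\Delta\1=0$.
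\end{proof}

\begin{remark}
The following informal picture guides the proof. The holding times can make all cycle durations nearly multiples of one period, and the chain then keeps its phase for a long time. We will compare pairs of paths whose durations differ by about $R=\delta\tau$. Over $K\tau$ steps, the randomness of the holding times destroys all periods shorter than $\sqrt{KR}$. A longer period survives only if the ratio of two such differences is within $1/(m\sqrt K)$ of a fraction with denominator $m\le\sqrt{R/K}$. These ratios have density about $\sqrt R/K$. If $J$ moves the ratios enough, then $K\approx\sqrt R$ suffices for most $t$.
\end{remark}

\section{Mixing time of the corrected solution}\label{sec:upper}

\begin{theorem}\label{th:main}
There is an absolute constant $A$ with the following property. Let $G$ be a stochastic matrix with positive stationary distribution and $\tmix(G)\le\tau$, and let $\hat\mub>0$ be any target. Then there is a feasible $\Delta$ with $|\Delta|\le3\delta|I-G|$ such that
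\[
\frac1{2\gamma(G+\Delta)}\;\le\;\tmix(G+\Delta)\;\le\;(2+\delta)^A\,\tau\big(1+\sqrt{\delta\tau}\big).
\]
\end{theorem}

In this section, a \emph{constant} is a number between $(2+\delta)^{-A'}$ and $(2+\delta)^{A'}$ for some absolute $A'$. The letters $c$ and $C$ denote constants that may change from line to line. The symbols $\lesssim$, $\asymp$ and $O(\cdot)$ hide constants. In particular, $\delta\lesssim1$, and all entries of $\kb_t-\1$ are $\asymp\delta$.

We may take $\tau$ to be an integer. Suppose that $\delta\tau\le1/48$, and let $t=0$. Each row of $\hat G_0$ is within $3\delta$ in total variation of the corresponding row of $G$. Hence $\theta(\hat G_0^{2\tau})\le1/4+12\delta\tau\le1/2$, and we are done. Otherwise we may replace $\tau$ by a constant multiple. We therefore assume that $\delta\tau$ exceeds a large constant.

\subsection{Random loops}

Let $\epsilon=10^{-5}$ and $L=20\tau$, so that $\theta(G^L)\le\epsilon$. Fix an integer $R\asymp\delta\tau$ such that $\kb_t-\1\le\frac R{2L}\1$ for all choices of $J$ and $t$ in~\eqref{eq:family}. Put $N=2L+2R$. Then $N\asymp\tau$ and $R\asymp\delta N$.

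A \emph{random loop} is generated as follows. Draw $r$ uniformly from $\{R+1,\dots,2R\}$, and draw a starting node from $\mub$. From this node, run two paths $\sigma$ and $\sigma'$ of the chain $G$, with $L+r$ and $L$ steps. Couple them so that they end at the same node with probability at least $1-\epsilon$. Finally, for each value of $r$, condition on this event. The variable $r$ is still uniform. Given $r$, the law of each path is within $\epsilon$ in total variation of the law of a stationary path, and is at most twice that law.

For a path $\sigma=(x_0,\dots,x_m)$, write $\sigma(\vb)=\sum_{s<m}v_{x_s}$. Let $Z_{x,y}$ be the number of transitions $x\to y$ in $\sigma$ minus the number in $\sigma'$. The matrix $Z$ is a circulation, because the two paths have the same ends. For any circulation $Z$, write $Z(\vb)=\vb^\top Z\1$. Here $Z(\vb)=\sigma(\vb)-\sigma'(\vb)$, and therefore
\begin{equation}\label{eq:Zsize}
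Z(\1)=r,\qquad R/2\le Z(\kb_t)\lesssim R .
\end{equation}

Take two independent loops $Z_1$ and $Z_2$, with length differences $r_1$ and $r_2$, and set
\[
\xi(\vb)=Z_2(\vb)/Z_1(\vb).
\]
Thus $\xi(\1)=r_2/r_1$ is a ratio of numbers of moves, and $\xi(\kb_t)$ is the corresponding ratio of mean durations. By~\eqref{eq:Zsize}, there is a constant $C_0\ge1$ with $\xi(\kb_t)\le C_0$ for all $J$ and $t$. Define the random circulation
\[
Y=\pm\frac{Z_2-\xi(\hb)Z_1}{8C_0N},
\]
where the sign is chosen so that $Y(\1)\ge0$. Then
\begin{equation}\label{eq:Y}
Y(\hb)=0,\qquad Y(\1)\asymp\delta\,|\xi(\1)-\xi(\hb)| .
\end{equation}

\subsection{Choice of the circulation}

A \emph{weight} is a function $\chi$ of the four paths of $Z_1$ and $Z_2$, with values in $[0,1]$. It defines the circulation $J_\chi=\EE[\chi Y]$. Let $(X_s)$ be the stationary chain of $G$. For every matrix $W$, the bound on the laws of the four paths gives
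\begin{equation}\label{eq:edge}
\Big|\sum_{x,y}(J_\chi)_{x,y}W_{x,y}\Big|\le\frac1N\max_{m\le N}\EE\Big|\sum_{s<m}W_{X_s,X_{s+1}}\Big| .
\end{equation}
Taking $W$ with a single nonzero entry shows that $|J_\chi|\le F$. So $J_\chi$ can be used in~\eqref{eq:family}, and the corresponding vector $\wb_\chi$ satisfies
\begin{equation}\label{eq:dual}
\mub^\top(\wb_\chi\circ\vb)=\EE[\chi Y(\vb)]\qquad\text{for all }\vb .
\end{equation}
For $G_{x,y}>0$, put $u_{x,y}=(J_\chi)_{x,y}/F_{x,y}-(\wb_\chi)_x$, and let $(\qb_\chi)_x=\sum_yG_{x,y}u_{x,y}^2$. We call $\chi$ \emph{tame} if
\[
\sum_{s<N}G^s\qb_\chi\le\frac{128}{\epsilon}\,\1 .
\]
The tame weights form a compact convex set, because $u$ is linear in $\chi$. The next lemma says that there are many tame weights, and that they change the moves of the chain very little.

\begin{lemma}\label{lem:tame}
\begin{enumerate}
\item[(i)] For every event $E$, there is a tame weight $\chi$ that vanishes outside $E$ and satisfies $\EE\chi\ge\PP(E)-\epsilon$.
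\item[(ii)] Let $\chi$ be tame, let $J=J_\chi$, and let $t$ be below a small absolute constant. From every starting node, the laws of the first $N$ steps of $G$ and of $G_t$ are within $\epsilon$ in total variation.
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:tame}.
\end{proof}

Among the tame weights with $\EE\chi\ge0.98$, choose one that minimizes
\begin{equation}\label{eq:QP}
b^2=\sum_x\mu_xh_x(\wb_\chi)_x^2 .
\end{equation}
From now on, $J=J_\chi$ and $\wb=\wb_\chi$ refer to this weight. Let
\[
a=|Y(\hb\circ\wb)|\lesssim1,
\]
and let $d$ be the upper $0.01$-quantile of $a$. The following lemma shows that the correction moves the ratio $\xi$ by order $d$ with positive probability, while the ratio is typically within $O(\sqrt d)$ of $\xi(\1)$.

\begin{lemma}\label{lem:choice}
There is $t_0\asymp\delta$, small enough for Lemmas~\ref{lem:family} and~\ref{lem:tame}, such that the following holds.
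\begin{enumerate}
\item[(i)] With probability at least $0.9$, we have $|\xi(\kb_t)-\xi(\1)|\lesssim\sqrt d$ for all $t\in[0,t_0]$.
\item[(ii)] If $d>0$, there is an event $\mathcal A$ of probability at least $0.009$ on which $a\ge d$ and $|\frac{\mathrm d}{\mathrm dt}\xi(\kb_t)|\asymp a/t_0$ for all $t\in[0,t_0]$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\beta$ be the upper $0.04$-quantile of $|\xi(\1)-\xi(\hb)|$. We have $\EE\chi\ge0.98$ and $Y(\1)\ge0$. So~\eqref{eq:Y} and~\eqref{eq:dual} give
\[
\mub^\top\big(\wb\circ(\1-\hb)\big)=\EE[\chi Y(\1)]\gtrsim\delta\beta .
\]
Since $|1-h_x|\lesssim\delta$, the Cauchy--Schwarz inequality yields $b\gtrsim\beta$.

The first-order optimality condition for~\eqref{eq:QP} reads
\[
\EE[\chi'Y(\hb\circ\wb)]\ge b^2\qquad\text{for every tame $\chi'$ with }\EE\chi'\ge0.98 .
\]
Suppose that the event $\{Y(\hb\circ\wb)<b^2\}$ had probability at least $0.99$. Lemma~\ref{lem:tame}(i) would then give a weight $\chi'$ that violates this condition. Hence $\PP(a\ge b^2)\ge0.01$, and
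\begin{equation}\label{eq:dbeta}
d\ge b^2\gtrsim\beta^2 .
\end{equation}

Let $V$ be the sum of $\sigma(\wb\circ\wb)/N$ over the four paths. Then $\EE V\le8b^2$, so $V\le8000d$ with probability at least $0.999$. We have
\[
\xi(\kb_t)-\xi(\hb)=\pm8C_0N\,\frac{Y(\kb_t)}{Z_1(\kb_t)},\qquad
\frac{\mathrm d}{\mathrm dt}(\kb_t)_x=-h_xw_x+O(tw_x^2).
\]
It follows that $\frac{\mathrm d}{\mathrm dt}Y(\kb_t)=-Y(\hb\circ\wb)+O(tV)$. Since $Y(\kb_0)=0$, we also get $|Y(\kb_t)|\lesssim t(a+V)$. Moreover, $|\frac{\mathrm d}{\mathrm dt}Z_1(\kb_t)|\lesssim N$ and $Z_1(\kb_t)\asymp\delta N$. The quotient rule now gives
\begin{equation}\label{eq:deriv}
\frac{\mathrm d}{\mathrm dt}\xi(\kb_t)=\mp\frac{8C_0N}{Z_1(\kb_t)}\Big(Y(\hb\circ\wb)+O\big(t(a+V)/\delta\big)\Big).
\end{equation}

Take $t_0=c\delta$ with $c$ small. On $\mathcal A=\{a\ge d,\ V\le8000d\}$, the error term in~\eqref{eq:deriv} is at most $a/2$, which proves (ii). For (i), the inequalities $a\le d$, $V\le8000d$ and $|\xi(\1)-\xi(\hb)|\le\beta$ hold together with probability at least $0.9$. On this event, \eqref{eq:deriv} gives $|\xi(\kb_t)-\xi(\1)|\lesssim\beta+d$. This is $\lesssim\sqrt d$, by~\eqref{eq:dbeta} and $d\lesssim1$.
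\end{proof}

\subsection{Most values of $t$ avoid resonances}

For $\eta>0$, define the set of resonant frequencies
\[
\Omega_t(\eta)=\big\{\omega\in\mathbb R \;\big|\; \PP\big(\dist{\omega Z(\kb_t)}>\eta\big)\le0.001\big\}.
\]
Define $\Omega_t^+(\eta)$ in the same way, with $0.002$ in place of $0.001$. The difference of two elements of $\Omega_t(\eta)$ belongs to $\Omega_t^+(2\eta)$.

\begin{lemma}\label{lem:dioph}
Let $\eta\ge1/R$ and $M>0$. The set of $t\in[0,t_0]$ for which $\Omega_t^+(\eta)$ meets $[4\eta/R,M/R]$ has measure $\lesssim\eta Mt_0$.
\end{lemma}
\begin{proof}
We may assume that $M\ge4\eta$ and that $\eta M$ is below a small constant. Then $\eta$ and $M/R$ are small as well. Call $t$ \emph{bad} if it belongs to the set in question. Fix a bad $t$ and a corresponding frequency $\omega$.

Let $m$ be the integer nearest to $\omega Z_1(\kb_t)$. With probability at least $0.996$, both $\omega Z_1(\kb_t)$ and $\omega Z_2(\kb_t)$ are within $\eta$ of integers. Since $\omega Z_1(\kb_t)\ge2\eta$ by~\eqref{eq:Zsize}, we then have
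\begin{equation}\label{eq:near}
1\le m\le R/2,\qquad m\asymp\omega R\le M,\qquad \dist{m\,\xi(\kb_t)}\lesssim\eta .
\end{equation}

We first show that $m$ must be large. Condition on the first loop, which determines $m$ and $r_1$. If $1\le m\le R/2$, then summing a geometric series over $r_2$ gives
\[
\big|\EE\,e^{2\pi i\,mr_2/r_1}\big|\le\frac1{R\sin(\pi m/r_1)}\le\frac1{R\sin(\pi/(2R))}\le\frac23 .
\]
Hence $\dist{m\,\xi(\1)}\ge1/100$ with conditional probability at least $1/8$. Together with~\eqref{eq:near}, this shows that $|\xi(\kb_t)-\xi(\1)|\gtrsim1/(\omega R)$ with probability at least $0.12$. Comparing with Lemma~\ref{lem:choice}(i), we obtain $d>0$ and $\omega R\gtrsim d^{-1/2}$.

Therefore, for each bad $t$, with probability at least $0.005$ the event $\mathcal A$ occurs and $\xi(\kb_t)$ belongs to
\[
\mathcal N=\big\{x \;\big|\; \dist{mx}\le C\eta\text{ for some integer $m$ with }ca^{-1/2}\le m\le CM\big\}.
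\]

Now fix an outcome in $\mathcal A$. By Lemma~\ref{lem:choice}(ii), $t\mapsto\xi(\kb_t)$ maps $[0,t_0]$ monotonically onto an interval $\mathcal I$ of length $\asymp a$, at speed $\asymp a/t_0$. Split the range of $m$ into dyadic intervals $[Q,2Q)$. Distinct fractions with denominators in $[Q,2Q)$ are at least $1/(4Q^2)$ apart. The number of them within $C\eta/Q$ of $\mathcal I$ is therefore
\[
\lesssim1+aQ^2+\eta Q\lesssim aQ^2,
\]
where we used $\eta Q\lesssim1\lesssim aQ^2$. Each of them accounts for a length $\lesssim\eta/Q$. Summing over $Q$ shows that $\mathcal N\cap\mathcal I$ has measure $\lesssim a\eta M$. So the set of $t$ with $\xi(\kb_t)\in\mathcal N$ has measure $\lesssim\eta Mt_0$. Fubini's theorem concludes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{th:main}}

Let $K=\lceil\lambda\sqrt R\rceil$, where $\lambda$ is a large constant chosen in Step~5. No other constant depends on $\lambda$ before that step. Since $R$ is large, we may assume that $K\le R^2$.

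\paragraph{Step 1: choice of $t$}
For $j\ge1$, put $\eta_j=j/\sqrt K$ and $M_j=c\sqrt K/j^3$. We have $\sum_j\eta_jM_j\le2c$. For small $c$, Lemma~\ref{lem:dioph} therefore gives a $t\in[0,t_0]$ such that $\Omega_t^+(2\eta_j)$ misses $[8\eta_j/R,M_j/R]$ for every $j$. We fix this $t$. Taking differences, we see that
\begin{equation}\label{eq:spacing}
\text{every interval of length $M_j/R$ meets $\Omega_t(\eta_j)$ in a set of diameter at most $8\eta_j/R$.}
\end{equation}

\paragraph{Step 2: blocks}
A \emph{block} consists of a prefix of $L$ moves of $G_t$, followed by a second part with an independent random number of moves. This number is $L$ or $L+r$ with equal probabilities, where $r$ is uniform on $\{R+1,\dots,2R\}$. A block has at most $N$ moves.

Fix the starting node of the block, and let $\mathcal Q$ be the law of the second part. Let $\Pi$ be the law of the two paths of a random loop, listed in random order, and let $\Pi_1$ be its marginal. The total variation distance between $\mathcal Q$ and $\Pi_1$ is at most $3\epsilon$. One $\epsilon$ comes from Lemma~\ref{lem:tame}(ii), one from $\theta(G^L)\le\epsilon$, and one from the conditioning in the definition of a loop. The measure
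\[
\Pi(\sigma,\sigma')\,\min\Big(1,\frac{\mathcal Q(\sigma)}{\Pi_1(\sigma)},\frac{\mathcal Q(\sigma')}{\Pi_1(\sigma')}\Big)
\]
is symmetric, has mass at least $1-6\epsilon$, and has marginals at most $\mathcal Q$. Adding mass on pairs $(\sigma,\sigma)$ turns it into a symmetric law with marginals $\mathcal Q$.

We can thus generate a block in three stages. First draw an unordered pair of paths with the same ends. Then draw the prefix, conditionally on their common starting node. Finally choose one of the two paths with a fair coin. The law of the pair is within $6\epsilon$ of that of a random loop. We write $Z$ for the circulation of the pair, whose sign will not matter.

Run $K$ blocks in succession, and let $\Theta$ be the number of steps that $\hat G_t$ takes to perform them. The \emph{skeleton} is the list of prefixes and unordered pairs. It determines the final node. Given the skeleton, the coins are independent and fair, and the holding times along the chosen paths are independent geometric variables. A holding time with mean $k$ has variance $k(k-1)\lesssim\delta$. With~\eqref{eq:Zsize}, this shows that the conditional variance of $\Theta$ is $\lesssim KR^2$.

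\paragraph{Step 3: the characteristic function}
For $|\omega|\le1/2$, let $\varphi(\omega)=\EE[e^{2\pi i\omega\Theta}\mid\text{skeleton}]$, and let $\varphi_\sigma(\omega)$ be the characteristic function of the duration of a path $\sigma$. Each block contributes to $|\varphi|$ a factor at most $\frac12|\varphi_\sigma+\varphi_{\sigma'}|$. We bound this factor in two ways.

The characteristic function of a geometric variable with mean $k$ has squared modulus $(1+4k(k-1)\sin^2\pi\omega)^{-1}$. Both paths have at least $L$ moves, so the factor is at most $e^{-cR\omega^2}$. On the other hand, the duration of $\sigma$ has mean $\sigma(\kb_t)$ and variance $O(R)$, so that $\varphi_\sigma=e^{2\pi i\omega\sigma(\kb_t)}+O(R\omega^2)$. The factor is therefore at most
\[
|\cos\pi\omega Z(\kb_t)|+CR\omega^2\le\exp\big(-4\dist{\omega Z(\kb_t)}^2+CR\omega^2\big).
\]
A weighted geometric mean of the two bounds gives $\exp\big(-c\dist{\omega Z(\kb_t)}^2-cR\omega^2\big)$.

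If $\omega\notin\Omega_t(\eta)$, then, whatever the earlier blocks, $\dist{\omega Z(\kb_t)}>\eta$ with probability at least $0.001-6\epsilon$. Hence
\[
\EE|\varphi(\omega)|^2\le\exp\big(-cK\eta^2-cKR\omega^2\big)\qquad\text{for }\omega\notin\Omega_t(\eta).
\]
With $\eta=0$, this bound holds for all $\omega$.

\paragraph{Step 4: a shift in time is nearly invisible}
Let $s$ be an integer with $|s|\le R$. Let $D$ be the difference between the conditional laws of $\Theta$ and $\Theta+s$, given the skeleton. We apply Parseval's identity and group the frequencies by the first set $\Omega_t(\eta_j)$ that contains them. This gives
\[
\EE\|D\|_2^2\lesssim\sum_{j\ge1}e^{-c(j-1)^2}\int_{\Omega_t(\eta_j)\cap[0,\infty)}e^{-cKR\omega^2}\min(1,R^2\omega^2)\,\mathrm d\omega .
\]
Cut $[0,\infty)$ into intervals of length $M_j/R$, and use~\eqref{eq:spacing}. The first interval contains $0\in\Omega_t(\eta_j)$, so it contributes $\lesssim\eta_j^3/R$. The others contribute
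\[
\lesssim\frac{\eta_j}R\sum_{i\ge1}e^{-cKi^2M_j^2/R}\lesssim\frac{\eta_j}{R}\,\frac{\sqrt{R/K}}{M_j}\lesssim\frac{j^4}{R^{1/2}K^{3/2}} .
\]
Thus $\EE\|D\|_2^2\lesssim R^{-1/2}K^{-3/2}$.

Consider the window of radius $BR\sqrt K$ around the conditional mean of $\Theta$, where $B\ge2$. We use the Cauchy--Schwarz inequality inside the window and Chebyshev's inequality outside it:
\[
\EE\|D\|_1\lesssim\big(BR\sqrt K\;\EE\|D\|_2^2\big)^{1/2}+B^{-2}\lesssim(B/\lambda)^{1/2}+B^{-2}.
\]
Take $B=\lambda^{1/5}$, and let $y$ be the final node. By the triangle inequality, for every integer $s$ the laws of $(y,\Theta)$ and $(y,\Theta+s)$ are at total variation distance
\begin{equation}\label{eq:shift}
\lesssim(1+|s|/R)\,\lambda^{-2/5}.
\end{equation}

\paragraph{Step 5: coupling}
Start two copies of $\hat G_t$ at arbitrary nodes. Lemma~\ref{lem:tame}(ii) gives $\theta(G_t^L)\le3\epsilon$. So their first $L$ moves can be coupled to end at the same node with probability at least $1-3\epsilon$. These moves take $S\ge L$ and $S'\ge L$ steps, and
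\[
\EE|S-S'|\le\EE(S-L)+\EE(S'-L)\le R .
\]
Let each copy perform $K$ further blocks. We choose $\lambda$ so large that, by~\eqref{eq:shift}, the copies can be coupled to finish at the same node and at the same time with probability at least $7/8-3\epsilon$. From then on they move together.

The expected finishing time is $\lesssim KN$. By Markov's inequality, there is a $T\lesssim KN\lesssim\tau\sqrt{\delta\tau}$ that it exceeds with probability at most $1/8$. Hence $\theta(\hat G_t^T)\le1/4+3\epsilon\le1/2$. Together with Lemma~\ref{lem:family}, this proves Theorem~\ref{th:main}.\qed

\section{How good is the bound?}\label{sec:lower}

In this section, implied constants are absolute unless a subscript indicates otherwise. If $\Delta$ is feasible and $G+\Delta$ is reducible, then $1$ is a multiple eigenvalue, because $\hat\mub>0$. So we only need to consider irreducible matrices.

\subsection{A network whose target hides a period}

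\begin{example}\label{ex:net}
Let $q\ge1$ and $\ell\ge2$ be integers, let $0<p\le1/2$, and put $m=q\ell$. The \emph{main nodes} $1,\dots,3m$ form a directed cycle. For each $a\in\{m+1,\dots,2m\}$, let $i_a\in\{1,\dots,\ell\}$ satisfy $a+i_a\equiv0\pmod\ell$. Add a \emph{bypass node} $b_a$ and the links
\[
x_a\to b_a\to y_a,\qquad x_a=qi_a\le m,\qquad y_a=3m+1-a+x_a>m .
\]
The simple cycles of this graph are called \emph{routes}. Route $0$ is the main cycle. Route $a$ uses $b_a$ and contains exactly $a$ main nodes. Let $G$ be the chain that, on each lap, takes route $0$ with probability $p_0=1-p$ and route $a$ with probability $p_a=p/m$. It has $4m$ nodes and $5m$ nonzero entries.

The stationary distribution is proportional to $f_v=\sum_{a\ni v}p_a$. The target is proportional to $g_vf_v$, where $g_v=1+1/q$ for $v\in\{1,\dots,m\}$ and $g_v=1$ for all other nodes. Thus $\delta=1/q$. The sum of $g$ over the main nodes of a route is $3m+\ell$ for route $0$ and $a+i_a$ for route $a$. It is always a multiple of $\ell$.
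\end{example}

No link of this network has a reverse link, so the Metropolis--Hastings rule returns the identity matrix.

\begin{lemma}\label{lem:fast}
In Example~\ref{ex:net}, $\tmix(G)=O(m/p)$.
\end{lemma}
\begin{proof}
Two copies of the chain first reach node $1$ at times that differ by at most $3m$. Let them use a bypass on the same laps. The length of such a lap is uniform on $m$ consecutive integers. With probability at least $1/2$, the two lengths can therefore be made to differ by any prescribed integer of modulus at most $m/2$. Nine consecutive successes cancel the offset. So the copies meet within $O(1/p)$ laps with probability bounded below, and submultiplicativity gives the claim.
\end{proof}

Let $\Delta$ be feasible with support in $\supp(G+I)$, and let $\hat G=G+\Delta$ be irreducible. The off-diagonal flows $g_vf_v\hat G_{v,v'}$ form a nonnegative circulation. They are therefore a combination of routes with coefficients $cp'_a$, where $p'$ is a probability vector and $c=\hat G_{3m,1}\le1$. Put $\nu=\sum_{a\ne0}|p'_a-p_a|$.

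\begin{lemma}\label{lem:eig}
If $q\nu$ and $1/\ell$ are below a small absolute constant, then
\[
\gamma(\hat G)=O\Big(\frac{(p+\nu)(q\nu)^2}m+\frac1{m\ell}+\frac{1-c}{\ell^2}\Big).
\]
\end{lemma}
\begin{proof}
Let $G'$ be the chain with route probabilities $p'$, and let $\kappa_v=g_vf_v/\sum_{a\ni v}p'_a$. Then $\hat G=I+c\diag(\kappa)^{-1}(G'-I)$. The number $1+c\zeta$ is an eigenvalue of $\hat G$ whenever
\[
\Psi:=\sum_ap'_a\prod_{v\in a}(1+\kappa_v\zeta)^{-1}=1 .
\]
Indeed, an eigenvector is obtained by averaging the same product over the remainder of a lap.

On main nodes, $\kappa_v=g_v+O(\nu)=1+O(1/q)$. Let $\Lambda_a$ be the sum of $\kappa_v$ over the main nodes of route $a$. Then $\Lambda_a=\ell j_a+O(\nu m)$ with integers $j_a\asymp q$. Put
\[
\omega=2\pi\frac{\sum_ap'_aj_a}{\sum_ap'_a\Lambda_a}=\frac{2\pi}\ell\big(1+O(\nu)\big),\qquad
\vartheta_a=\omega\Lambda_a-2\pi j_a=O(q\nu).
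\]
We have $\sum_ap'_a\vartheta_a=0$, and hence $\vartheta_0=O((p+\nu)q\nu)$. It follows that $\sum_ap'_a\vartheta_a^2=O((p+\nu)(q\nu)^2)$.

Set $\zeta=e^{i\omega+z}-1$ with $|z|\le1/m$. For a main node,
\[
\log(1+\kappa_v\zeta)=\kappa_v(i\omega+z)+O(|\kappa_v-1|/\ell^2),
\]
and these errors sum to $O(1/\ell)$ along a route. For a bypass node, the inequality $|\operatorname{Im}\zeta|\ge|\zeta|/2$ gives $|1+\kappa_v\zeta|\ge1/2$. The factor of this node thus differs from $1$ by at most $2\kappa_v|\zeta|$. Since $\sum_{a\neq0}p'_a\kappa_{b_a}=p$, omitting these factors changes $\Psi$ by $O(1/\ell)$. With $E=(p+\nu)(q\nu)^2+1/\ell$, we obtain
\[
\Psi=\sum_ap'_ae^{-i\vartheta_a-z\Lambda_a}+O(1/\ell)=1-z\sum_ap'_a\Lambda_a+O(m^2|z|^2+E).
\]
By Rouch\'e's theorem, $\Psi=1$ for some $z=O(E/m)$. The corresponding eigenvalue is different from $1$, and
\[
|1+c\zeta|^2=1-c+c|1+\zeta|^2-c(1-c)|\zeta|^2\ge1-O\big(E/m+(1-c)/\ell^2\big).\qedhere
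\]
\end{proof}

\subsection{Optimality among small perturbations}

\begin{theorem}\label{th:lower}
Consider Example~\ref{ex:net}, and put $\tau=m/p$, so that $\tmix(G)=O(\tau)$ and $\delta=1/q$.
\begin{enumerate}
\item[(i)] Let $p=1/2$, and let $\ell$ be large. The closed form~\eqref{eq:closed} with $c=c^*$ satisfies $\gamma(\hat G)=O(1/(\delta\tau^2))$.
\item[(ii)] Let $B\ge1$, $q\ge2B$ and $p=\ell^{-1/3}$, with $\ell$ large in terms of $B$. Every feasible $\Delta$ with $|\Delta|\le B\delta|I-G|$ satisfies $\gamma(G+\Delta)=O_B\big(1/(\tau\sqrt{\delta\tau})\big)$.
\item[(iii)] Let $p=\ell^{-1/3}$, with $\ell$ large in terms of $q$. Every feasible $\Delta$ with support in $\supp(G+I)$ and $\|\Delta\|_1\le\|G\|_1$ satisfies $\gamma(G+\Delta)=O_q(\tau^{-3/2})$.
\end{enumerate}
\end{theorem}
\begin{proof}
We apply Lemma~\ref{lem:eig}, with $c$ denoting the flow $\hat G_{3m,1}$ as above.

(i) Here $c=1$ and $\nu=0$, and $m\ell\asymp\delta\tau^2$.

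(ii) We have $1-B\delta\le c\le1$. The flow out of $b_a$ is $cp'_a$, and it lies between $(1-B\delta)p_a$ and $p_a$. Hence $\nu\le2B\delta p$. All three terms in Lemma~\ref{lem:eig} are $O_B(1/(q\ell^2))$. Since $\tau=q\ell^{4/3}$, we have $q\ell^2=\tau\sqrt{\delta\tau}$.

(iii) Each main node is left with probability at most $2c$. Its row therefore contributes at least $2(1-2c)$ to $\|\Delta\|_1$. From $6m(1-2c)\le4m$ we get $c\ge1/6$. Since $cp'_a\le p_a$, this gives $\nu\le5p$. All three terms are now $O_q(\ell^{-2})=O_q(\tau^{-3/2})$.
\end{proof}

Part (ii) matches Theorem~\ref{th:main} in both parameters $\delta$ and $\tau$. For $\delta\le1/6$, the perturbation of Theorem~\ref{th:main} satisfies $\|\Delta\|_1\le\|G\|_1$, so part (iii) matches it too. Part (i) also shows that a bounded change of holding probabilities can square a mixing time; the example of~\cite{BPS} raises it to the power $4/3$.

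\subsection{Perturbations of arbitrary size}

The proof of Theorem~\ref{th:lower} does not cover a large perturbation that slows the main cycle down to the level of the bypass flows. By placing many copies of Example~\ref{ex:net} in series, we can rule out this option as well, at the price of a smaller exponent.

\begin{theorem}\label{th:any}
Fix an integer $q\ge1$. For arbitrarily large $\tau$, there are a sparse stochastic matrix $G$ with $\tmix(G)=O_q(\tau)$ and a target with $\delta=1/q$ such that every feasible $\Delta$ with support in $\supp(G+I)$ satisfies
\[
\tmix(G+\Delta)\gtrsim_q\tau^{27/26}.
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:any}.
\end{proof}

\section{Concluding remarks}\label{sec:conclude}

We have determined the worst-case cost, in mixing time and in spectral gap, of assigning a stationary distribution by a small perturbation that creates no new link. For bounded $\delta$, the mixing time grows by a factor of order at most $1+\sqrt{\delta\tau}$, and no better guarantee is possible. The known closed form can lose a factor $\delta\tau$. The improvement comes from a circulation that breaks the near-periodicity which the holding times would otherwise create.

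Two questions remain open. First, when $\delta$ is fixed and the size of $\Delta$ is unrestricted, Theorems~\ref{th:main} and~\ref{th:any} only place the optimal exponent between $27/26$ and $3/2$. Second, our circulation is defined by the convex program~\eqref{eq:QP}, whose variables are indexed by paths. We have not proved that it can be computed in polynomial time. Sampling the loops is a natural approach to this problem.

\appendix

\section{Proof of Lemma~\ref{lem:tame}}\label{app:tame}

For every weight, $\sum_yG_{x,y}u_{x,y}=0$ for all $x$. So the terms $u_{X_s,X_{s+1}}$ are martingale differences, and $\sum_{x,y}(J_\chi)_{x,y}u_{x,y}=\mub^\top\qb_\chi$. Inequality~\eqref{eq:edge} with $W=u$ gives $\mub^\top\qb_\chi\le(\mub^\top\qb_\chi/N)^{1/2}$, that is,
\begin{equation}\label{eq:avg}
\mub^\top\qb_\chi\le1/N .
\end{equation}

(i) Let $\mathcal X$ be the compact convex set of weights that vanish outside $E$ and have mean at least $\PP(E)-\epsilon$. For a probability vector $\boldsymbol\pi$, the quantity $\boldsymbol\pi^\top\sum_{s<N}G^s\qb_\chi$ is linear in $\boldsymbol\pi$ and convex in $\chi$. By the minimax theorem, it suffices to find, for each $\boldsymbol\pi$, a weight in $\mathcal X$ that makes it at most $128/\epsilon$.

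Put $\alpha=1-1/N$, so that $\alpha^N\ge1/4$, and let
\[
\rho_x=\frac1{N\mu_x}\sum_{s\ge0}\alpha^s(\boldsymbol\pi^\top G^s)_x .
\]
Then $\mub^\top\boldsymbol\rho=1$ and $\alpha G^*\boldsymbol\rho\le\boldsymbol\rho$, where $G^*=\diag(\mub)^{-1}F^\top$ is the time reversal of $G$. Along the stationary reversed chain $(X_s^*)$, the process $\alpha^s\rho_{X^*_s}$ is thus a nonnegative supermartingale whose initial mean is $1$. By the maximal inequality, a stationary path with at most $N$ steps visits $\mathcal B=\{x\mid\rho_x>32/\epsilon\}$ with probability at most $\epsilon/8$. Hence all four paths of the two loops avoid $\mathcal B$ with probability at least $1-\epsilon$.

Let $\chi$ be the indicator of the intersection of this event with $E$. Then $\chi\in\mathcal X$, and $\qb_\chi$ vanishes on $\mathcal B$. By~\eqref{eq:avg},
\[
\boldsymbol\pi^\top\sum_{s<N}G^s\qb_\chi\le4N\sum_x\mu_x\rho_x(\qb_\chi)_x\le\frac{128}\epsilon .
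\]

(ii) We have $(G_t)_{x,y}=G_{x,y}(1+v_{x,y})$, where $v_{x,y}=tu_{x,y}/(1+tw_x)$. For $t\le1/8$, we have $|v_{x,y}|\le1/2$, and so $-\log(1+v_{x,y})\le-v_{x,y}+v_{x,y}^2$. The linear term has mean zero under $G$. The relative entropy of the $N$-step law of $G$ with respect to that of $G_t$, from a node $x$, is therefore at most
\[
2t^2\Big(\sum_{s<N}G^s\qb_\chi\Big)_x\le256\,t^2/\epsilon .
\]
Pinsker's inequality concludes the proof.\qed

\section{Proof of Theorem~\ref{th:any}}\label{app:any}

All constants in this appendix depend on $q$. Let $U$ be a large integer, and set
\[
\ell=U^{10},\qquad p=U^{-3},\qquad\tau=U^3\ell=U^{13}.
\]
Take $U$ copies of Example~\ref{ex:net}, and redirect the link $3m\to1$ of each copy to node $1$ of the next copy. After the last copy, the chain returns to the first one either directly or through a \emph{detour}, which is a path of $\ell$ new nodes. Each choice has probability $1/2$. On the detour, $f_v=1/2$ and $g_v=1$. As before, $\mub$ is proportional to $f$, and $\hat\mub$ to $g\circ f$.

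\paragraph{The matrix $G$ mixes in $O(\tau)$ steps}
A lap takes $O(U\ell)$ steps, so two walkers start with an offset $O(U\ell)$. Give them the same routes and independent detour decisions. The offset then performs a lazy symmetric walk with steps $\pm\ell$. With probability at least $1/2$, it comes within $\ell$ of zero in $O(U^2)$ laps. From then on, give them the same detour decisions and use the coupling of Lemma~\ref{lem:fast}. A bypass is used once every $U^2$ laps on average. So the walkers meet within $O(U^3\ell)$ steps with probability bounded below.

\paragraph{A criterion}
Let $\hat G$ have stationary distribution $\hat\mub$. Suppose that a complex vector $\phi$ and a number $z$ with $|z|=1$ satisfy
\[
|\phi|\le\1,\qquad\hat\mub^\top|\phi|\ge1/2,\qquad\hat\mub^\top|\hat G\phi-z\phi|\le\varepsilon\le|z-1|/10 .
\]
Then $|\hat\mub^\top\phi|\le1/10$ and $\hat\mub^\top|\hat G^s\phi|\ge1/2-s\varepsilon$. For $s=4\tmix(\hat G)$, every entry of $\hat G^s\phi$ is within $1/8$ of $\hat\mub^\top\phi$. Hence $\tmix(\hat G)\gtrsim1/\varepsilon$.

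\paragraph{Every feasible matrix is slow}
Let $\hat G$ be irreducible, and let $\Phi_{v,v'}=g_vf_v\hat G_{v,v'}$ for $v\ne v'$. The total mass $\sum_vg_vf_v$ is $\asymp U\ell$. Let $c\le1$ be the flow from one copy to the next, and let $c'\le c$ be the flow on the detour.

If $c\le U^{-5/2}$, apply the bottleneck bound~\cite[Section~7.2]{LP} to the first $\lfloor U/3\rfloor$ copies. This bound says that the mixing time is at least a constant times the mass of a set divided by its outflow, provided that the set has at most half of the total mass. It gives $\tmix(\hat G)\gtrsim U\ell/c\ge U^{7/2}\ell=\tau^{27/26}$.

Assume now that $c>U^{-5/2}$, and put $\eta=U^{-5/2}/c<1$. Let $k_v=1/(1-\hat G_{v,v})$. The bypass flow in each copy is at most $p$. Hence $k_v=g_v(1+O(p/c))/c$ on main nodes, while $k_v=1/(2c')$ on the detour. Let $\Lambda$ be the sum of $k_v$ over all main nodes, and set
\[
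\omega_1=U(3q+1)/\Lambda=(c/\ell)\big(1+O(p/c)\big).
\]
By Dirichlet's theorem, there is an integer $1\le j\le1/\eta$ with $\dist{j\omega_1\ell/(2c')}\le\eta$. Put $\omega=j\omega_1$.

List the main nodes in order, followed by the detour nodes, and define
\[
\phi_v=\exp\Big(2\pi i\omega\sum_{v'\text{ before }v}k_{v'}\Big),\qquad\phi_{b_a}=\phi_{y_a}.
\]
If $c'\le c\eta$, set $\phi=0$ on the detour instead. Since $k_v\sum_{v'}\Phi_{v,v'}=g_vf_v$, we have
\[
\sum_vg_vf_v\big|(\hat G\phi)_v-(1+2\pi i\omega)\phi_v\big|\le\sum_{v\ne v'}\Phi_{v,v'}\big|\phi_{v'}-(1+2\pi i\omega k_v)\phi_v\big| .
\]
There are three kinds of terms on the right.
\begin{itemize}
\item Links between main nodes contribute $O(Uj^2/\ell)$. This includes the direct return link, because $\omega\Lambda$ is an integer.
\item A bypass skips main nodes whose total $g$-weight is a multiple of $\ell$ and is $O(\ell)$. Hence $|\phi_{y_a}-\phi_{x_a}|=O(jp/c+j/\ell)$. Links into and out of bypass nodes contribute $O\big(Upj(p/c+1/\ell)\big)$.
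\item If $c'\le c\eta$, the detour contributes $O(c\eta)$. Otherwise it contributes $O(\ell\omega^2/c'+c'\eta)=O\big(j^2/(\ell\eta)+c\eta\big)$.
\end{itemize}
We have $j\le1/\eta\le U^{5/2}$ and $c\eta=U^{-5/2}$, so each contribution is $O(U^{-5/2})$. Replacing $1+2\pi i\omega$ by $z=e^{2\pi i\omega}$ adds $O(U\ell\omega^2)=O(U^{-4})$. After dividing by the total mass, we obtain $\hat\mub^\top|\hat G\phi-z\phi|=O(U^{-7/2}/\ell)$. Since $|z-1|\gtrsim c/\ell\ge U^{-5/2}/\ell$, the criterion applies, and $\tmix(\hat G)\gtrsim U^{7/2}\ell=\tau^{27/26}$.\qed

\end{document}
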